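# Empirical Risk Minimization beyond Lipschitz Losses: Sharp Sample Complexity of Convex Learning under Finite Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample complexity of empirical risk minimization (ERM) in stochastic convex optimization is known up to a logarithm when every loss is Lipschitz. For heavy-tailed losses, the available bounds have order $d/\varepsilon^2$ and require moments of a global Lipschitz constant. We determine the sample complexity for every moment order $p\in(1,\infty]$. On the Euclidean unit ball, if the gradient has $L_p$ norm at most one at each point, it is

$$
\Theta_p\Big(\frac{d+\delta^{-1/(p-1)}}{\varepsilon^{p/(p-1)}}+\frac{\log(1/\delta)}{\varepsilon^2}\Big).
$$

The lower bound holds with a unique empirical minimizer. The case $p=\infty$ closes the logarithmic gap between Feldman (2016) and Carmon, Livni and Yehudayoff (2024). The main tool is a uniform lower-tail inequality for nonnegative convex processes. It holds in every norm and needs only directional moments, a setting in which uniform convergence can require exponentially many samples.

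## 1 Introduction

Stochastic convex optimization is a basic model for studying how the choice of algorithm affects generalization. Regularized methods learn Lipschitz convex losses on a Euclidean ball from $O(1/\varepsilon^2)$ samples in any dimension, while plain ERM can overfit (Shalev-Shwartz et al., 2009). Feldman (2016) proved that ERM may need $\Omega(d/\varepsilon+1/\varepsilon^2)$ samples and asked for the correct order. Carmon, Livni and Yehudayoff (2024) proved that $O(d\log(1/\varepsilon)/\varepsilon+1/\varepsilon^2)$ samples suffice. ERM therefore succeeds well before uniform convergence, which needs about $d/\varepsilon^2$ samples.

This theory assumes a deterministic bound on the gradients, which excludes even linear losses with Gaussian coefficients. In stochastic programming, where ERM is called sample average approximation, unbounded gradients are the usual case. The general guarantees there are based on uniform convergence and have order at least $d/\varepsilon^2$. They leave open whether ERM keeps its advantage under heavy tails, and what happens when the variance is infinite. We answer both questions with matching upper and lower bounds.

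### 1.1 Main Contributions

- In Section 2 we show that, in every norm, the excess risk of ERM is bounded by the error of one empirical mean plus a term of order $((d+\log(1/\delta))/n)^{1-1/p}$. We also show that the mean error and the term $(d/n)^{1-1/p}$ are unavoidable in every norm. The Euclidean consequence is as follows.

  **Theorem 1.1 (Theorem 3.1, informal).** *Suppose the losses are convex and $\mathbb E\|\nabla f(x,Z)\|^p\le1$ at each point. With confidence $1-\delta$, the worst-case excess risk of ERM on the unit ball has order*
  $$
  \min\Big\{1,\ \Big(\frac dn\Big)^{1-1/p}+\sqrt{\frac{\log(1/\delta)}n}+\frac{\delta^{-1/p}}{n^{1-1/p}}\Big\}.
  $$

- In Section 3.1 we prove a sharp version that separates directional moments from moments of the gradient norm. In particular, second moments of the loss increments already give the bound $O(d/\varepsilon^2)$, without a logarithm.

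- In Sections 3.2 and 3.3 we derive the exact rate for sub-Weibull gradients, and faster upper bounds under growth conditions on the population risk.

### 1.2 Related Work

**ERM in Stochastic Convex Optimization.** The closest work is Carmon, Livni and Yehudayoff (2024). We use their decomposition of the loss into a linear part and a nonnegative Bregman remainder. Our lower bound uses the packing construction of Feldman (2016). It also uses the idea of Burla and Livni (2026), who showed for Lipschitz losses that the overfitting minimizer can be made unique in dimension linear in $n$.

**Sample Average Approximation.** Shapiro and Nemirovski (2005) give covering bounds under light tails. Oliveira and Thompson (2023) allow a random Lipschitz constant with finitely many moments. Both works also cover nonconvex losses. Liu and Tong (2024) obtain dimension-free bounds under heavy tails when the empirical objective is strongly convex or suitably regularized. We study the unregularized method, for which dependence on dimension is necessary.

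**Lower Tails under Weak Moments.** Sums of nonnegative variables can have exponentially small lower tails even when their upper tails are heavy. This fact underlies the small-ball method (Mendelson, 2014) and lower bounds for random quadratic forms (Oliveira, 2016). Theorem 2.3 is an inequality of this kind for general convex processes. Appendix A describes the origins of the techniques in its proof.

## 2 Main Results

### 2.1 Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with closed unit ball $B$ and dual norm $\|\cdot\|_*$. Let $K$ be a compact convex subset of an open convex set $U$. The loss $f(x,z)$ is convex in $x\in U$ and measurable in $z$, and $f(x,Z)$ is integrable for each $x$. Given independent copies $Z_1,\dots,Z_n$ of $Z$, write $P_n$ for the empirical average and put

$$
F(x)=\mathbb Ef(x,Z),\qquad F_n(x)=P_nf(x,\cdot),\qquad F^*=\min_KF.
$$

An ERM is any minimizer of $F_n$ on $K$. The excess risk of $x$ is $F(x)-F^*$. Throughout, $p\in(1,\infty]$, and $\|\cdot\|_{L_p}$ is the $L_p$ norm over $Z$. The letters $c,C$ denote positive constants that depend only on their subscripts.

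**Assumption 2.1.** The risk $F$ is $G$-Lipschitz on $U$. For some $s>0$ and all $x,y\in U$,

$$
\big\|f(x,Z)-f(y,Z)-F(x)+F(y)\big\|_{L_p}\le s\|x-y\|.
$$

This condition concerns one pair of points at a time. It is weaker than an *envelope* condition, which bounds the $L_p$ norm of the Lipschitz constant of $f(\cdot,Z)$.

By convexity and Fubini's theorem, for almost every $x$ the gradient $\nabla f(x,Z)$ exists almost surely. The next lemma provides a substitute for it at an optimum.

**Lemma 2.2.** *Under Assumption 2.1, there are a minimizer $x^*$ of $F$ on $K$ and a measurable $g$, with $g(Z)\in\partial f(x^*,Z)$ almost surely, such that:*

1. *$\|\mathbb Eg\|_*\le G$, and $\langle\mathbb Eg,x-x^*\rangle\ge0$ for all $x\in K$;*
2. *$\xi=g-\mathbb Eg$ satisfies $\|\langle\xi,v\rangle\|_{L_p}\le s\|v\|$ for all $v$;*
3. *for any $r\in[1,\infty]$, a bound on the $L_r$ norm of $\|\nabla f(x,Z)\|_*$ that holds for almost every $x$ also holds for $\|g(Z)\|_*$.*

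We fix this choice and write $\bar\xi=P_n\xi$.

### 2.2 Upper Bounds

We first state the probabilistic inequality.

**Theorem 2.3.** *Let $h\ge0$ be a convex loss satisfying Assumption 2.1, with mean $H$. Suppose $h(x^\circ,\cdot)=0$ for some $x^\circ\in K$, and $K$ has diameter at most $D$. Let $\delta\in(0,1)$, $u=d+\log(1/\delta)$ and $n\ge144u$. With probability at least $1-\delta$, for all $x\in K$,*

$$
H(x)\le2P_nh(x,\cdot)+3500\,sD\Big(\frac un\Big)^{1-1/p}+4GD\,2^{-n/(144u)}.
$$

Applying it to the Bregman remainder at $x^*$ controls all exact and approximate empirical minimizers.

**Theorem 2.4.** *Suppose Assumption 2.1 holds. Let $K'\subseteq K$ be compact and convex, contain $x^*$, and have diameter at most $D$. Let $u=d+\log(1/\delta)$ and $n\ge144u$. With probability at least $1-\delta$, for all $x\in K'$,*

$$
F(x)-F^*\le2\big(F_n(x)-F_n(x^*)\big)+2D\|\bar\xi\|_*+7000\,sD\Big(\frac un\Big)^{1-1/p}+8GD\,2^{-n/(144u)}.
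$$

**Remark 2.5.** Any polynomial dependence on $1/\delta$ comes from the single vector $\bar\xi$. The Lipschitz constant $G$ affects the required sample size only through a term of order $u\log(GD/\varepsilon)$.

### 2.3 Lower Bounds

**Theorem 2.6.** *Let $K=B$ be the unit ball of any norm on $\mathbb R^d$, and let $n\ge1$.*

*(a) There is a number $q$ with $\frac1{224}\min\{1,d/n\}\le q\le\frac18\min\{1,d/n\}$ for which the following holds. For all $M,\beta>0$, there is a convex loss whose Lipschitz constant is at most $M\mathbf 1_E(Z)+2\beta$, where $\mathbb P(Z\in E)=q$, and whose ERM is always unique. With probability at least $3/4$, this ERM has excess risk at least $cMq$.*

*(b) Let $\xi$ be a centered random vector and let $\lambda>0$. For the loss $\lambda\|x\|+\langle\xi,x\rangle$, every ERM has excess risk $\lambda$ on the event $\|\bar\xi\|_*>\lambda$.*

**Remark 2.7 (Sharpness).** Take $M=Lq^{-1/p}/2$ and $\beta=L/4$ in part (a). The envelope has $L_p$ norm at most $L$, and the excess risk is at least $cL\min\{1,d/n\}^{1-1/p}$. Thus neither an envelope assumption nor a tie-breaking rule improves the dimension term in Theorem 2.4.

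**Remark 2.8 (Failure of uniform convergence).** For $p<\infty$, a two-sided uniform bound can require exponentially many samples. By Lemma B.3, there are $N\ge e^{d/8}$ Euclidean unit vectors $w_z$ with pairwise inner products at most $1/2$. Let $Z$ be uniform on $[N]$ and set

$$
f(x,z)=N^{1/p}(\langle w_z,x\rangle-0.9)_+.
$$

Since $1.01\sqrt3<1.8$, at most one loss is nonzero at each point of the ball of radius $1.01$. Hence $\mathbb E\|\nabla f(x,Z)\|^p\le1$ almost everywhere in that ball. However,

$$
(F_n-F)(w_{Z_1})\ge0.1\,(N^{1/p}/n-1).
$$

Uniform convergence therefore needs $\Omega(e^{d/(8p)})$ samples at constant accuracy. Under the same moment condition, ERM needs only $O_p(d)$.

## 3 Applications

In this section the norm is Euclidean and $K=B$. We say that ERM has *rate $\rho$ at level $\delta$* on a class of problems if both of the following hold:

- For every problem in the class, with probability at least $1-\delta$, every ERM has excess risk at most $C\rho$.
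- For some problem in the class, with probability greater than $\delta$, the ERM is unique and has excess risk at least $c\rho$.

### 3.1 Sample Complexity under Finite Moments

Let $\mathcal P_p(L,\sigma)$ be the class of convex problems such that

$$
\|f(x,Z)-f(y,Z)\|_{L_p}\le L\|x-y\|\quad\text{for all }x,y\in U,
$$

$$
\big\|\,\|\nabla f(x,Z)\|\,\big\|_{L_p}\le\sigma\quad\text{for almost every }x\in U.
$$

We take $L\le\sigma\le L\sqrt d$, with $\sigma=L$ when $p=\infty$.

When $\sigma=L$, the second condition implies the first, and we obtain the usual pointwise moment assumption. When $2\le p<\infty$ and $\sigma=L\sqrt d$, the first condition implies the second by Minkowski's inequality, so only directional moments are assumed.

**Theorem 3.1.** *Let $p\in(1,\infty]$, $n,d\ge1$ and $0<\delta\le1/8$. On $\mathcal P_p(L,\sigma)$, ERM has rate $\min\{L,r_n\}$ at level $\delta$, where*

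$$
r_n=L\Big(\frac dn\Big)^{1-1/p}+\frac{\sigma}{\sqrt n}+L\sqrt{\frac{\log(1/\delta)}n}+\frac{\sigma\,\delta^{-1/p}}{n^{1-1/p}}.
$$

*The constants depend only on $p$. Consequently, for $\varepsilon\le c_pL$, the sample complexity of ERM is*

$$
\Theta_p\left(d\Big(\frac L\varepsilon\Big)^{\frac p{p-1}}+\frac{\sigma^2+L^2\log(1/\delta)}{\varepsilon^2}+\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}\delta^{-\frac1{p-1}}\right).
$$

**Remark 3.2.** Fix $\delta$ and take $\sigma=L$. For $p>2$, ERM attains the dimension-free rate $L/\sqrt n$ once $n\gtrsim d^{(2p-2)/(p-2)}$, and this threshold is sharp. For $p\le2$, the factor $d$ remains in the sample complexity at every accuracy. Table 1 compares these results with earlier bounds.

**Table 1.** Sample complexity of unregularized ERM at constant confidence, with $L=1$.

| Result | Assumption | Samples |
|---|---|---|
| Shapiro and Nemirovski (2005) | Sub-Gaussian envelope | $O(d\log(1/\varepsilon)/\varepsilon^2)$ |
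| Oliveira and Thompson (2023) | Envelope with finite moments, $p\ge2$ | $O(d/\varepsilon^2)$ |
| Feldman (2016) | Lipschitz losses | $\Omega(d/\varepsilon+1/\varepsilon^2)$ |
| Carmon et al. (2024) | Lipschitz losses | $O(d\log(1/\varepsilon)/\varepsilon+1/\varepsilon^2)$ |
| **Theorem 3.1** | Lipschitz losses | $\Theta(d/\varepsilon+1/\varepsilon^2)$ |
| **Theorem 3.1** | Pointwise gradient moment, $p>1$ | $\Theta(d/\varepsilon^{p/(p-1)}+1/\varepsilon^2)$ |
| **Theorem 3.1** | Directional moment, $2\le p<\infty$ | $\Theta(d/\varepsilon^2)$ |
| **Theorem 3.3** | Sub-Gaussian gradient norm | $\Theta(d\sqrt{\log(1/\varepsilon)}/\varepsilon+1/\varepsilon^2)$ |

### 3.2 Sub-Weibull Gradients

The constants in Theorem 2.4 do not depend on $p$, so we can optimize over the moment order.

**Theorem 3.3.** *Fix $\alpha>0$. Consider the convex problems for which $\|\,\|\nabla f(x,Z)\|\,\|_{L_p}\le Lp^{1/\alpha}$ for all finite $p\ge1$ and almost every $x$. For $n\ge d$, ERM has rate*

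$$
L\Big(\frac dn\log^{1/\alpha}\frac{en}d+\frac1{\sqrt n}\Big)
$$

*at level $1/8$, with constants depending only on $\alpha$.*

The cases $\alpha=2$ and $\alpha=1$ correspond to sub-Gaussian and sub-exponential gradient norms. In particular, $d\log(1/\varepsilon)/\varepsilon+1/\varepsilon^2$ is the exact sample complexity in the sub-exponential case.

### 3.3 Fast Rates under Growth Conditions

Theorem 2.4 can be applied to a sublevel set of $F$. This gives faster rates without requiring curvature of the individual losses.

**Theorem 3.4.** *Consider a problem in $\mathcal P_p(L,\sigma)$ with $F(x)-F^*\ge\lambda\|x-x^*\|^\kappa$ on $K$, where $\lambda>0$ and $\kappa\ge1$. Let $\delta\le1/8$ and $n\ge144(d+\log(2/\delta))$. With probability at least $1-\delta$:*

1. *if $\kappa>1$, every ERM has excess risk at most $\big((C_pr_n)^\kappa/\lambda\big)^{1/(\kappa-1)}$;*
2. *if $\kappa=1$ and $C_pr_n\le\lambda$, the only ERM is $x^*$.*

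For Lipschitz losses and quadratic growth, the bound has order $\frac{L^2}\lambda\big(\frac{d^2}{n^2}+\frac{\log(1/\delta)}n\big)$. We do not prove a matching lower bound for Theorem 3.4.

## 4 Conclusion and Future Works

We have determined the Euclidean sample complexity of convex ERM under finite moments, jointly in dimension, accuracy and confidence. It consists of the cost of estimating one gradient by its empirical mean and an overfitting term $d(L/\varepsilon)^{p/(p-1)}$. The overfitting term has the same order in every norm.

Natural remaining questions are **(i)** the exact dependence on dimension under growth conditions, **(ii)** the quantity that replaces $d$ when the domain is far from a ball of the given norm, and **(iii)** extensions to dependent samples.

# Appendices

Appendix A compares the method with earlier arguments. Appendices B and C prove the results of Sections 2 and 3.

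## A Technical Novelty Relative to Earlier Work

Carmon, Livni and Yehudayoff (2024) apply a relative Bernstein inequality on one $\varepsilon$-net and extend the result by Lipschitz continuity. The size of the net produces their logarithm. Under Assumption 2.1, the empirical Lipschitz constant can also be exponentially large in $d$, as Remark 2.8 shows.

We work with a tree of convex cells and represent each cell by its *population minimizer*. Convexity then bounds any decrease of a loss within the cell by a centered linear form. Along each branch we build an increasing approximation to the loss, with bounded steps. Since the steps are nonnegative, each satisfies a relative lower-tail bound. The approximation can exceed the true loss on some observations, and we count those observations uniformly over the cell.

Truncating at a different level at each scale is classical in bracketing arguments (Ossiander, 1987). Charging exceptional observations to the scale at which they occur appears in the decomposition arguments of Talagrand (2014). Lemma B.2 is a PAC-Bayesian smoothing argument in the style of Oliveira (2016), and Oliveira and Rico (2024) prove a related counting lemma. The new step is the monotone approximation, which combines these tools using only directional moments and loses no logarithm.

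## B Proofs of Results in Section 2

### B.1 Technical Lemmas

**Lemma B.1.** *If $0\le Y\le b$ and $t>0$, then $P_nY\ge\frac58\mathbb EY-bt/n$ with probability at least $1-e^{-t}$.*

*Proof.* Convexity gives $e^{-y}\le1-(1-e^{-1})y\le1-5y/8$ on $[0,1]$. Hence $\mathbb Ee^{-nP_nY/b}\le e^{-5n\mathbb EY/(8b)}$. Apply Markov's inequality. ∎

**Lemma B.2.** *Let $\xi_1,\dots,\xi_n$ be independent copies of a random vector $\xi\in\mathbb R^d$, and let $\rho,t>0$. Suppose $\mathbb P(\langle\xi,v\rangle<-\tau)\le a$ for every $v\in2\rho B$. With probability at least $1-e^{-t}$,*

$$
\sup_{v\in\rho B}\#\{i:\langle\xi_i,v\rangle<-\tau\}\le2(2na+d\log2+t).
$$

*Proof.* Denote the count by $\nu(v)$. For $v\in2\rho B$ we have $\mathbb Ee^{\nu(v)}\le e^{(e-1)na}\le e^{2na}$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-t}$ the Lebesgue average of $e^\nu$ over $2\rho B$ is at most $e^{2na+t}$.

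On this event, fix $v\in\rho B$. By linearity, $\nu(v)\le\nu(v+y)+\nu(v-y)$ for every $y$. The set $v+\rho B$ lies in $2\rho B$ and occupies a fraction $2^{-d}$ of its volume. Symmetry of $B$ and Jensen's inequality give

$$
\tfrac12\nu(v)\le\operatorname{avg}_{y\in\rho B}\nu(v+y)\le\log\operatorname{avg}_{y\in\rho B}e^{\nu(v+y)}\le d\log2+2na+t.\qquad∎
$$

**Lemma B.3.** *There are at least $e^{m/8}$ Euclidean unit vectors in $\mathbb R^m$ with pairwise inner products at most $1/2$.*

*Proof.* By Hoeffding's inequality, each point of $\{\pm m^{-1/2}\}^m$ has inner product above $1/2$ with at most a fraction $e^{-m/8}$ of this set. Choose points greedily. ∎

**Smoothing.** Let $f_\eta(\cdot,z)$ be the convolution of $f(\cdot,z)$ with a smooth probability density supported on $\eta B$, and let $F_\eta$ be its mean. For small $\eta$, this loss is smooth and convex on a neighborhood of $K$. It converges to $f$ locally uniformly in $x$ as $\eta\to0$.

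On a compact subset of $U$, convexity bounds both $\sup|f(\cdot,z)|$ and the Lipschitz constant of $f(\cdot,z)$ by a constant times a finite sum $\sum_k|f(y_k,z)|$. This sum is integrable. Thus the convergence also holds in $L_1$, and we may differentiate under expectations.

By Minkowski's inequality, $f_\eta$ satisfies Assumption 2.1 with the same constants. Fatou's lemma, applied to difference quotients, gives

$$
\|\langle\nabla f_\eta(x,Z)-\nabla F_\eta(x),v\rangle\|_{L_p}\le s\|v\|.\tag{1}
$$

Likewise, an $L_r$ bound on $\|\nabla f(x,Z)\|_*$ for almost every $x$ holds for $\nabla f_\eta$ at every point. Integrating along segments and letting $\eta\to0$ shows that $f$ is then Lipschitz in $L_r$ with the same constant.

### B.2 Proof of Lemma 2.2

Let $x_\eta$ minimize $F_\eta$ on $K$, and set $g_\eta=\nabla f_\eta(x_\eta,\cdot)$. Then $\|\mathbb Eg_\eta\|_*\le G$ and $\langle\mathbb Eg_\eta,x-x_\eta\rangle\ge0$ on $K$. By (1), the family $g_\eta$ is bounded in the reflexive space $L_{p\wedge2}$.

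Along a sequence $\eta\to0$, we therefore have $x_\eta\to x^*$ and $g_\eta\to g$ weakly. The point $x^*$ minimizes $F$, and claim 1 passes to the limit. The bounds in claims 2 and 3 define convex subsets of $L_{p\wedge2}$ that are closed by Fatou's lemma. These sets are weakly closed, so both claims hold for $g$.

Finally, for fixed $y\in U$ and small $\eta$,

$$
f_\eta(y,z)\ge f_\eta(x_\eta,z)+\langle g_\eta(z),y-x_\eta\rangle.
$$

Integrate over an arbitrary measurable set and pass to the limit. This proves $f(y,Z)\ge f(x^*,Z)+\langle g(Z),y-x^*\rangle$ almost surely. A countable dense set of points $y$ and continuity give the inequality simultaneously on $U$. ∎

### B.3 Proof of Theorem 2.3

Write $W(x)=h(x,Z)-H(x)$. We prove the result for smooth $h$ and $D>0$, replacing the hypothesis $h(x^\circ,\cdot)=0$ by

$$
\|W(x)\|_{L_p}\le sD\qquad(x\in K).\tag{2}
$$

This suffices. The smoothed loss $h_\eta$ is nonnegative and satisfies (2) with $D+\eta$ in place of $D$. If the conclusion fails for $h$ on a given sample, it fails for $h_\eta$ for all small $\eta$. Fatou's lemma then transfers the probability bound.

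**Step 1: A tree of convex cells.** Put $\rho_j=2^{-j}D$ and take $K$ as the root. By the volume bound, a cell of diameter at most $\rho_j$ can be covered by at most $9^d$ closed balls of radius $\rho_j/4$. Its nonempty intersections with these balls are its children. Level $j$ thus has at most $9^{dj}$ nodes, each a compact convex set of diameter at most $\rho_j$.

For each node $Q$, choose $x_Q\in\arg\min_QH$ and set $\xi_Q(z)=\nabla h(x_Q,z)-\nabla H(x_Q)$. Optimality gives $\langle\nabla H(x_Q),x-x_Q\rangle\ge0$ on $Q$. By convexity,

$$
h(x,z)\ge h(x_Q,z)+\langle\xi_Q(z),x-x_Q\rangle\qquad(x\in Q).\tag{3}
$$

Define $\tau_j=2s\rho_j(n/u)^{1/p}$ for $j\ge-1$. Every variable $X$ with $\|X\|_{L_p}\le2s\rho_j$ satisfies

$$
\mathbb P(|X|>\tau_j)\le\frac un,\qquad\mathbb E(|X|-\tau_j)_+\le\frac{\tau_ju}n.\tag{4}
$$

For finite $p$, this follows from Markov's inequality and $(y-\tau)_+\le y^p/\tau^{p-1}$. For $p=\infty$, both left sides vanish.

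**Step 2: A monotone approximation.** Let $J=\lfloor n/(144u)\rfloor-1\ge0$. Along a branch $Q_0\supseteq\dots\supseteq Q_J$, write $x_j=x_{Q_j}$ and $m_j=H(x_j)$, and set $m_{-1}=0$. The sequence $m_j$ is nondecreasing. Starting from $\ell_{-1}=0$, define

$$
b_j=h(x_j,\cdot)-\tau_j,\qquad\Delta_j=m_j-m_{j-1}+2\tau_j,
$$

$$
Y_j=\min\{\Delta_j,(b_j-\ell_{j-1})_+\},\qquad\ell_j=\ell_{j-1}+Y_j.
$$

The number $\Delta_j$ and the function $Y_j\in[0,\Delta_j]$ depend only on the node $Q_j$ and its ancestors. In particular, they do not depend on the sample.

Fix $x\in Q_J$. We first claim that, pointwise in $z$,

$$
\ell_J\le h(x,\cdot)+\sum_{j=0}^J\Delta_j\mathbf 1\{\langle\xi_{Q_j},x-x_j\rangle<-\tau_j\}.\tag{5}
$$

Initially $\ell_{-1}=0\le h(x,\cdot)$. If the $j$th indicator is zero, (3) gives $b_j\le h(x,\cdot)$, so $\ell_j\le\max\{\ell_{j-1},h(x,\cdot)\}$. If it is one, use $\ell_j\le\ell_{j-1}+\Delta_j$. Induction proves (5).

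We next claim that

$$
\mathbb E\ell_J\ge m_J-2\tau_J-3\tau_0u/n.\tag{6}
$$

Put $T_j=W(x)+m_j-2\tau_j$ for $j\ge-1$. Since $\tau_{j-1}=2\tau_j$, we have $T_j-T_{j-1}=\Delta_j$. Also $\ell_j\ge\min\{\ell_{j-1}+\Delta_j,b_j\}$. Therefore

$$
T_j-\ell_j\le\max\{T_{j-1}-\ell_{j-1},\ W(x)-W(x_j)-\tau_j\}.
$$

Iterating from $T_{-1}-\ell_{-1}=W(x)-4\tau_0$ gives

$$
T_J-\ell_J\le(W(x)-\tau_0)_++\sum_{j=0}^J(W(x)-W(x_j)-\tau_j)_+.
$$

By (2), Assumption 2.1 and (4), the right side has expectation at most $3\tau_0u/n$. Since $\mathbb ET_J=m_J-2\tau_J$, this proves (6).

**Step 3: A union bound.** At every node of level $j\le J$, use $t_j=4(j+1)u$. Apply Lemma B.1 to $Y_j$. Apply Lemma B.2 to $\xi_{Q_j}$ with $\rho=\rho_j$, $\tau=\tau_j$ and $a=u/n$; its hypothesis follows from (1) and (4). The total failure probability is at most

$$
2\sum_{j\ge0}9^{dj}e^{-4(j+1)u}\le\frac{2e^{-4u}}{1-9e^{-4}}\le\delta.
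$$

Outside this event, at every node and for every $x\in Q_j$,

$$
P_nY_j\ge\frac58\mathbb EY_j-\frac{4(j+1)u}n\Delta_j,
\qquad
P_n\mathbf 1\{\langle\xi_{Q_j},x-x_j\rangle<-\tau_j\}\le\frac{14(j+1)u}n.
$$

**Step 4: Summation.** Given $x\in K$, choose a branch with $x\in Q_J$. By (5) and Step 3,

$$
P_nh(x,\cdot)\ge\frac58\mathbb E\ell_J-\frac{18u}n\sum_{j=0}^J(j+1)\Delta_j.
$$

The sum is at most $(J+1)m_J+8\tau_0$, and $18(J+1)u/n\le1/8$. Together with (6), this yields

$$
P_nh(x,\cdot)\ge\frac{m_J}2-\frac54\tau_J-\frac{146\,\tau_0u}n.
$$

The choice of $J$ gives $2^{-J}\le4\cdot2^{-n/(144u)}\le576u/n$. Hence $m_J\le2P_nh(x,\cdot)+1732\,\tau_0u/n$. The theorem follows from

$$
\tau_0u/n=2sD(u/n)^{1-1/p}\qquad\text{and}\qquad H(x)\le m_J+GD2^{-J}.\qquad∎
$$

### B.4 Proof of Theorem 2.4

After discarding a null set, the loss

$$
h(x,z)=f(x,z)-f(x^*,z)-\langle g(z),x-x^*\rangle
$$

is nonnegative and convex, and vanishes at $x^*$. By Lemma 2.2, it satisfies Assumption 2.1 with constants $2s$ and $2G$. Put $a(x)=\langle\mathbb Eg,x-x^*\rangle\ge0$. Then

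$$
F(x)-F^*=H(x)+a(x),
$$

$$
F_n(x)-F_n(x^*)=P_nh(x,\cdot)+a(x)+\langle\bar\xi,x-x^*\rangle.
$$

For $x\in K'$, it follows that

$$
F(x)-F^*-2\big(F_n(x)-F_n(x^*)\big)\le H(x)-2P_nh(x,\cdot)+2D\|\bar\xi\|_*.
$$

Apply Theorem 2.3 on $K'$. ∎

### B.5 Proof of Theorem 2.6

**Part (a).** Set $N=\min\{n,\max\{1,\lfloor d/14\rfloor\}\}$ and $q=N/(8n)$. This $q$ lies in the stated range.

*The geometry.* We construct points $v_A\in B$ and linear functionals $\varphi_A$ of norm at most one, indexed by $A\subseteq[N]$, together with affine functions $\psi_1,\dots,\psi_N$. For a universal $c_0>0$, they will satisfy

$$
\varphi_A(v_A)=2c_0,\qquad\varphi_A(v_{A'})\le c_0\quad(A'\ne A),\qquad\psi_i(v_A)=\mathbf 1\{i\in A\}.\tag{7}
$$

We use the quotient-of-subspace theorem (Milman, 1985). It states that there is a universal $C_0\ge1$ such that, for any norm on $\mathbb R^d$, there are a subspace $X$, an integer $k\ge d/2$ and a linear map $T:X\to\mathbb R^k$ with

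$$
B_2^k\subseteq T(B\cap X)\subseteq C_0B_2^k.
$$

Here $B_2^k$ is the Euclidean unit ball. For the Euclidean norm, the identity map suffices. Put $2c_0=1/(\sqrt2C_0)$.

Suppose $d\ge14$, so that $k\ge7N$. Lemma B.3 gives $2^N$ unit vectors $w_A\in\mathbb R^{6N}$ with pairwise inner products at most $1/2$. Choose $v_A\in B\cap X$ with

$$
Tv_A=2^{-1/2}\big(N^{-1/2}\mathbf 1_A,\ w_A,\ 0\big).
$$

Let $\varphi_A$ be a Hahn–Banach extension of $x\mapsto\langle(0,w_A,0),Tx\rangle/C_0$. Let $\psi_i$ be a linear extension of $x\mapsto\sqrt{2N}(Tx)_i$. Then (7) holds.

If $d<14$, then $N=1$. Choose a unit vector $v$ and a functional $v^*$ of norm one with $v^*(v)=1$. Take $v_{\{1\}}=v$, $v_\varnothing=-v$, $\varphi_{\{1\}}=2c_0v^*$, $\varphi_\varnothing=-2c_0v^*$ and $\psi_1=(1+v^*)/2$.

*The loss.* Let $\mathbb P(Z=i)=q/N$ for $i\in[N]$, and let $Z=0$ otherwise. Put $V=\operatorname{conv}\{v_A\}$ and

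$$
\chi_i(x)=\max_{A\not\ni i}(\varphi_A(x)-c_0)_+.
$$

By (7), $\chi_i(v_A)=c_0\mathbf 1\{i\notin A\}$. Set $\chi_0=\psi_0=0$, and choose $\gamma>0$ with $2\gamma\sum_i\operatorname{Lip}(\psi_i)\le\beta$ and $\gamma\le c_0M/12$. Define

$$
f(x,z)=M\chi_z(x)+\beta\operatorname{dist}(x,V)-\gamma\psi_z(x)+\frac\gamma{2n}\sum_{i=1}^N\psi_i(x).
$$

This loss is convex, with Lipschitz constant at most $M\mathbf 1\{z\ne0\}+2\beta$.

*The empirical minimizer.* Let $n_i$ count the occurrences of $i$, and put $S=\{i\in[N]:n_i\ge1\}$. The affine part of $F_n$ is

$$
\Lambda=\frac\gamma n\sum_{i=1}^N\Big(\frac12-n_i\Big)\psi_i.
$$

Its coefficients are negative exactly on $S$ and positive elsewhere. By (7), its unique minimizer on $V$ is $v_S$. Since $\operatorname{Lip}(\Lambda)<\beta$, the point $v_S$ is also the unique minimizer of $\Lambda+\beta\operatorname{dist}(\cdot,V)$ on $\mathbb R^d$. The remaining part of $F_n$ is nonnegative and vanishes at $v_S$. Thus $v_S$ is the unique ERM.

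*Its risk.* We have $\mathbb E|S|\le nq=N/8$, so $|S|\le N/2$ with probability at least $3/4$. The affine part of $F$ is $\frac{3\gamma}{8n}\sum_i\psi_i$, which varies by at most $3\gamma q$ on $V$. On this event,

$$
F(v_S)-F^*\ge F(v_S)-F(v_{[N]})\ge\frac{c_0Mq}2-3\gamma q\ge\frac{c_0Mq}4.
$$

**Part (b).** The empirical risk is positively homogeneous. When $\|\bar\xi\|_*>\lambda$, it takes a negative value, so all its minimizers on $B$ have norm one. The population risk is $\lambda\|x\|$. ∎

## C Proofs of Results in Section 3

### C.1 Proof of Theorem 3.1

**Upper bound.** Assumption 2.1 holds with $s=2L$ and $G=L$. By Lemma 2.2, $\|\xi\|$ has $L_p$ norm at most $2\sigma$, and $\langle\xi,v\rangle$ has $L_p$ norm at most $2L$ for unit $v$. We claim that

$$
\mathbb P(\|\bar\xi\|>C_pr_n)\le\delta/2.\tag{8}
$$

For $1<p\le2$, symmetrization gives

$$
\mathbb E\Big\|\sum_i\xi_i\Big\|^p\le2^p\,\mathbb E\Big(\sum_i\|\xi_i\|^2\Big)^{p/2}\le n(4\sigma)^p.
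$$

Markov's inequality proves (8).

For $2<p<\infty$, we use the Fuk–Nagaev inequality of Einmahl and Li (2008). For centered i.i.d. vectors with a finite $p$th moment and every $t>0$, it gives

$$
\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge2\,\mathbb E\Big\|\sum_i\xi_i\Big\|+t\Big)\le\exp\Big(-\frac{t^2}{3n\omega}\Big)+\frac{C_p\,n\,\mathbb E\|\xi\|^p}{t^p},
$$

where $\omega=\sup_{\|v\|\le1}\mathbb E\langle\xi,v\rangle^2$. Here $\omega\le4L^2$ and $\mathbb E\|\sum_i\xi_i\|\le2\sigma\sqrt n$, so (8) follows. For $p=\infty$, use the same expectation bound and McDiarmid's inequality.

Now let $u=d+\log(2/\delta)$ and suppose $n\ge144u$. We have

$$
2^{-n/(144u)}\le144(u/n)^{1-1/p},\qquad L(u/n)^{1-1/p}\le Cr_n.
$$

For the second inequality, the contribution of $\log(2/\delta)$ is bounded by a constant times the third term of $r_n$ when $p\ge2$, and by a constant times the fourth when $p<2$. Combine (8) with Theorem 2.4 at level $\delta/2$. For any fixed $K'$ as in that theorem, with probability at least $1-\delta$,

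$$
F(x)-F^*\le2\big(F_n(x)-F_n(x^*)\big)+C_p'Dr_n\qquad(x\in K').\tag{9}
$$

Take $K'=K$ to bound the excess risk of every ERM. The excess risk is also always at most $2L$. This covers $n<144u$, since then $r_n\ge cL$.

**Lower bound.** It suffices to obtain excess risk $c_p\min\{L,T\}$ for each of the four terms $T$ of $r_n$. Remark 2.7 handles the first.

For the others, use Theorem 2.6(b). Suppose $\xi$ has directional $L_p$ norms at most $L/2$, and $\|\xi\|$ has $L_p$ norm at most $\sigma/2$. Then the loss in that theorem belongs to $\mathcal P_p(L,\sigma)$ whenever $\lambda\le L/2$. If $\mathbb P(\|\bar\xi\|\ge t)>\delta$, choose $\lambda=\min\{L,t\}/2$. With probability greater than $\delta$, the unique ERM is $-\bar\xi/\|\bar\xi\|$ and has excess risk $\lambda$.

Let $k=\lfloor\sigma^2/L^2\rfloor\in[1,d]$, and let $\zeta$ be uniform on $\{\pm1\}^k\times\{0\}^{d-k}$. Put $a=1/(2\sqrt p)$ for finite $p$, and $a=1/2$ for $p=\infty$. The three choices below satisfy the moment conditions, by Khintchine's inequality for finite $p$ and because $k=1$ for $p=\infty$.

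*Second term.* Take $\xi=aL\zeta$. The variable $X=\|\bar\zeta\|^2$ has mean $k/n$ and satisfies $\mathbb EX^2\le3(\mathbb EX)^2$. The Paley–Zygmund inequality gives

$$
\mathbb P\big(X>k/(4n)\big)\ge3/16>\delta.
$$

On this event, $\|\bar\xi\|\ge c_p\sigma/\sqrt n$.

*Third term.* Let $\xi$ be a uniform sign times $Le_1/2$. Put

$$
m=\min\big\{n,\max\{1,\lfloor\tfrac13\log(1/\delta)\rfloor\}\big\},
$$

and divide the sample into $m$ blocks of size at least $n/(2m)$. By the preceding calculation and symmetry, the signs in each block sum to at least $\frac12\sqrt{n/(2m)}$ with probability at least $3/32$. Hence $\|\bar\xi\|\ge cL\sqrt{m/n}$ with probability at least $2(3/32)^m>\delta$.

*Fourth term.* Let $I$ be an independent Bernoulli variable with mean $\theta=2\delta/n$, and take $\xi=aL\theta^{-1/p}I\zeta$. Exactly one observation is nonzero with probability at least $2\delta(1-2\delta)>\delta$. In that case,

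$$
\|\bar\xi\|=\frac{aL\sqrt k\,\theta^{-1/p}}n\ge\frac{c_p\sigma\,\delta^{-1/p}}{n^{1-1/p}}.
$$

This proves the rate for every $n$. Solving for $n$ term by term gives the sample complexity. ∎

### C.2 Proof of Theorem 3.3

The risk is $L$-Lipschitz. Put $u=d+\log16\le4d$. If $d\le n<144u$, the trivial bound $2L$ has the required order.

Otherwise choose $p=\log(n/u)>2$, so that $(u/n)^{1-1/p}=eu/n$. Assumption 2.1 holds with $s=2Lp^{1/\alpha}$. Lemma 2.2 also gives $\mathbb E\|\bar\xi\|^2\le C_\alpha L^2/n$. Theorem 2.4 and Markov's inequality, each at level $1/16$, prove the upper bound.

For the lower bound, apply Theorem 2.6(a) with

$$
M=\frac L2\big(\alpha\log(1/q)\big)^{1/\alpha},\qquad\beta=\frac L4.
$$

The inequality $e^y\ge y$ gives $q^{1/p}\le\big(p/(\alpha\log(1/q))\big)^{1/\alpha}$. Thus the envelope has $L_p$ norm at most $Lp^{1/\alpha}$ for every $p\ge1$. With probability at least $3/4$, the excess risk is at least

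$$
cMq\ge c_\alpha L\,\frac dn\log^{1/\alpha}\frac{en}d.
$$

The term $L/\sqrt n$ follows from Theorem 3.1, because the class contains $\mathcal P_\infty(L,L)$. ∎

### C.3 Proof of Theorem 3.4

For $\varepsilon>0$, the convex set $K'=\{x\in K:F(x)\le F^*+\varepsilon\}$ has diameter at most $2(\varepsilon/\lambda)^{1/\kappa}$. Suppose

$$
4C_p'r_n(\varepsilon/\lambda)^{1/\kappa}\le\varepsilon,\tag{10}
$$

and work on the event (9) for this $K'$.

If an ERM $\hat x$ had excess risk greater than $\varepsilon$, the segment from $x^*$ to $\hat x$ would contain a point $y$ with $F(y)-F^*=\varepsilon$. Convexity gives $F_n(y)\le F_n(x^*)$. Then (9) and (10) imply $\varepsilon\le\varepsilon/2$, a contradiction.

For $\kappa>1$, choose $\varepsilon$ to give equality in (10). For $\kappa=1$ and $4C_p'r_n\le\lambda$, condition (10) holds for every $\varepsilon>0$. The events that all ERMs are $\varepsilon$-optimal decrease as $\varepsilon\downarrow0$, and each has probability at least $1-\delta$. Their intersection therefore has probability at least $1-\delta$, and on it the only ERM is $x^*$. ∎
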